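# Sharp Limits on Practical Consensus in Networks of Single Integrators with Saturated Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far apart time-varying inputs can drive $N$ single-integrator agents that are coupled by a tanh protocol over a connected undirected graph. The inputs may use a fraction $1-\varepsilon$ of the capacity of the links. The quadratic Lyapunov argument of Adibzadeh, Zamani, Suratgar and Menhaj then gives an ultimate consensus error of $O(1/\varepsilon)$. We find the exact worst-case order as $\varepsilon\to0$ on every fixed graph with $N\ge3$. On a line it is $\ln(1/\varepsilon)$. In two or more dimensions, with the Euclidean length of each link force saturated, it is
$$\varepsilon^{-(1-2^{2-N})}\ln(1/\varepsilon).$$
Among attractive couplings along the relative position with the same saturation level and gain bound, only the logarithm can be removed. We also determine the worst-case growth of the error when $\varepsilon=0$. An explicit example with three agents closes the paper.

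## I. INTRODUCTION

Saturated consensus terms are a common way to respect actuator limits in distributed optimization. When other inputs act on the agents, such a term gives only approximate agreement. We first recall what is known about the remaining error.

The authors of [1] combined an interior-point law with the coupling $-\beta_1\sum_j\tanh\beta_2(x_i-x_j)$. Their practical consensus lemma treats the optimization terms as a perturbation of size $\omega_0$. Its proof gives an ultimate error inversely proportional to the margin $\beta_1\sqrt{\lambda_2}-\omega_0$. The papers [2], [3] established local input-to-state stability for other saturated consensus protocols. The references [4], [5] stabilized flow networks whose demands lie strictly inside the set that the links can compensate. In adversarial routing and load balancing, bounds that need a positive margin were obtained in [6], [7]. The paper [8] proved that local balancing of one or two commodities is stable with no margin, and [9] treated fixed multicommodity traffic at critical load. To our knowledge, the exact dependence on the margin was not known for vector agents under time-varying inputs.

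In this paper, we extend the lemma of [1] to the whole region of inputs that the links can compensate, and we determine how far its inverse dependence on the margin can be improved. For the scalar agents of [1], it improves to a logarithm. For planar agents with Euclidean saturation, the exact power of $1/\varepsilon$ is $1/2$ for three agents, $3/4$ for four, $7/8$ for five, and so on, whatever the connected graph. Hence no power below one is valid for all networks. On a tree, constant inputs cause only a logarithmic error, so the loss is due to time variation. With no margin, three planar agents can be driven arbitrarily far apart even under hard saturation, in contrast with the scalar behavior in [8].

Several tools come from elsewhere. Our scalar proof follows the idea of [8] of bounding the total load of every subset of nodes. Our Lyapunov function for vector agents has the form of Graf's function in many-body scattering [10], [11]. The lower bound uses sinusoids in quadrature, as in nonholonomic steering [12]. Exponents produced by repeated squaring also occur in error bounds for matrix inequalities [13].

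Section II collects the background. Section III states the problem and proves the results, and Section IV concludes.

## II. PRELIMINARIES AND NOTATIONS

### A. Graph Theory

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a simple connected undirected graph with $\mathcal N=\{1,\dots,N\}$ and neighbor sets $\mathcal N_i$. Orient the edges arbitrarily. The incidence matrix $D$ has $+1$ at the head and $-1$ at the tail of each edge. The second smallest eigenvalue of $DD^\top$ is $\lambda_2>0$.

Matrices act blockwise on lists of vectors in $\mathbb R^d$. The consensus error of $x=(x_1,\dots,x_N)$ is $e=\Pi x$, where $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$. Every $e$ with zero sum satisfies $\|D^\top e\|\ge\sqrt{\lambda_2}\|e\|$.

### B. Stability of Perturbed Systems

We use two standard facts.

**Lemma II.1.** *Let $V(t)=\max_aV_a(t)$ for finitely many locally Lipschitz functions $V_a$. For almost every $t$, we have $\dot V=\dot V_a$ for each maximizing $a$. If $\dot V\le-c<0$ almost everywhere on $\{V>v\}$, then $V\le v$ after a finite time.*

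*Proof.* All these functions are differentiable almost everywhere, and $V-V_a$ has a minimum whenever $a$ is maximizing. The second claim follows by integrating over the intervals on which $V>v$. ∎

**Lemma II.2.** *Let $\varphi=\nabla\Phi$ with $\Phi:\mathbb R^d\to\mathbb R$ convex. Let $e$ and $\tilde e$ be zero-sum solutions of $\dot e=w(t)-D\varphi(D^\top e)$ with the same $w$, where $\varphi$ is applied edge by edge. Then $\|e-\tilde e\|$ is nonincreasing. If $\nabla^2\Phi$ is continuous and positive definite and $e$ is bounded, then $\|e-\tilde e\|\to0$.*

*Proof.* By monotonicity of $\varphi$,
$$\tfrac{d}{dt}\tfrac12\|e-\tilde e\|^2=-\langle D^\top(e-\tilde e),\varphi(D^\top e)-\varphi(D^\top\tilde e)\rangle\le0 .$$
In the second case both solutions are therefore bounded. Since $\Phi$ is strongly convex on balls, the right side is at most $-c\lambda_2\|e-\tilde e\|^2$ for some $c>0$. ∎

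### C. Notations

The symbol $|\cdot|$ is the Euclidean norm on $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm of a stacked vector. We write $\hat y=y/|y|$ and $\operatorname{sat}(r)=\min\{1,r\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Unless stated otherwise, these constants, those in $O(\cdot)$, and $c,C>0$ depend only on $\mathcal G$.

## III. PROBLEM STATEMENT AND MAIN RESULTS

Consider agents with positions $x_i\in\mathbb R^d$ and dynamics
$$\dot x_i=\omega_i(t)-\beta_1\sum_{j\in\mathcal N_i}\varphi\big(\beta_2(x_i-x_j)\big),\qquad \varphi(y)=g(|y|)\,\hat y,\quad\varphi(0)=0. \tag{1}$$
The input $\Omega=(\omega_1,\dots,\omega_N)$ is measurable and locally bounded. The following assumptions hold throughout.

**Assumption III.1.** The graph is undirected and connected, and $N\ge3$.

**Assumption III.2.** The profile $g$ is locally Lipschitz, and $0\le g(r)\le\min\{1,r\}$.

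For $d=1$ and $g=\tanh$, (1) is the system analyzed in the consensus lemma of [1]. The terms $\omega_i$ coincide in the centralized law of that paper, but they can differ once they are estimated locally or perturbed.

Replacing $(x,t,\Omega)$ by $(\beta_2x,\beta_1\beta_2t,\Omega/\beta_1)$, we take $\beta_1=\beta_2=1$. All distances below are thus in units of $1/\beta_2$. The error obeys
$$\dot e=\Pi\Omega-D\varphi(y),\qquad y=D^\top e. \tag{2}$$

**Definition III.3.** An input has *margin* $\varepsilon\in[0,1)$ if, at every time,
$$\Pi\Omega(t)=Df(t)\quad\text{for some edge flows with } |f_k(t)|\le1-\varepsilon,\quad k\in\mathcal E. \tag{3}$$
The *worst ultimate error* $\Delta(\varepsilon)$ is the supremum of $\limsup_{t\to\infty}\|e(t)\|$ over these inputs and all initial states.

The region (3) with $\varepsilon=0$ cannot be enlarged. If a constant $\Pi\Omega$ lies outside the compact convex set $\{Df:|f_k|\le1\}$, then a separating linear functional of $e$ grows linearly in time.

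Inside the region, the argument of [1] applies to $g=\tanh$ in every dimension. From $r-r\tanh r\le0.2785$ we get $\frac{d}{dt}\frac12\|e\|^2\le0.2785|\mathcal E|-\varepsilon\sum_k|y_k|$, and hence
$$\Delta(\varepsilon)\le\frac{0.2785\,|\mathcal E|}{\varepsilon\sqrt{\lambda_2}}. \tag{4}$$
The problem is to find the true order of $\Delta(\varepsilon)$.

**Remark III.4.** The proof in [1] uses $\|\Pi\Omega\|\le\omega_0<\sqrt{\lambda_2}$. This implies (3) with $1-\varepsilon=\omega_0/\sqrt{\lambda_2}$. On this smaller set of inputs, the error is logarithmic in every dimension. Indeed, $\tanh(r)/r$ decreases, so $\sum_k|y_k|\tanh|y_k|\ge\|y\|\tanh\|y\|$. Differentiating $\|e\|^2$ then gives
$$\limsup_{t\to\infty}\|e\|\le\lambda_2^{-1/2}\operatorname{artanh}(1-\varepsilon).$$
The pairwise condition $|\omega_i-\omega_j|<\omega_0$ stated in [1] does not suffice for unequal inputs. Join the centers of two stars with three leaves each, so that $\sqrt{\lambda_2}=(3-\sqrt7)^{1/2}>0.59$. Apply $0.275$ to each agent of one star and $-0.275$ to the others. Pairwise differences are at most $0.55$, but the bridge would have to carry $1.1$, so the stars separate.

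### A. Agents on a Line

**Theorem III.5.** *Let $d=1$, $g=\tanh$, $0<\varepsilon<1$ and $a=\operatorname{artanh}(1-\varepsilon)$. Under every input of margin $\varepsilon$,*
$$\limsup_{t\to\infty}\max_{i,j}|x_i-x_j|\le(N-1)\,a .$$
*Some constant input of margin $\varepsilon$ gives the limit $\operatorname{diam}(\mathcal G)\,a$. Thus the bound is exact on paths, and $\Delta(\varepsilon)\asymp\ln(1/\varepsilon)$ as $\varepsilon\to0$ on every graph.*

*Proof.* Fix $b>a$ and set
$$U(e)=\max_{S\subseteq\mathcal N}\Big\{\sum_{i\in S}e_i-\frac b2|S|(N-|S|)\Big\}\ge0. \tag{5}$$
If $U>0$, a maximizing set $S$ is nonempty and proper. Take $i\in S$ and $j\notin S$. Comparison with $S\setminus\{i\}$ and $S\cup\{j\}$ yields
$$e_i\ge\tfrac b2(N-2|S|+1),\qquad e_j\le\tfrac b2(N-2|S|-1).$$
Hence $e_i-e_j\ge b$. Each edge leaving $S$ therefore contributes at most $1-\varepsilon-\tanh b<0$ to $\sum_{i\in S}\dot e_i$, and there is at least one such edge.

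By Lemma II.1, $U=0$ after a finite time. Singletons and their complements then give $|e_i|\le b(N-1)/2$. Letting $b\downarrow a$ proves the upper bound.

For the lower bound, let $x_i^0$ be $a$ times the graph distance from $i$ to an endpoint of a diameter. The constant flow $f=\varphi(D^\top x^0)$ satisfies (3) and makes $\Pi x^0$ an equilibrium. Lemma II.2, with $\Phi(y)=\ln\cosh|y|$, shows that it attracts every solution. ∎

### B. Agents in Two or More Dimensions

Put $n=N-1$ and $K=2^{N-2}$. Given $0<\sigma<1$ and $\Lambda>0$, define
$$p=\Lambda\sigma,\qquad R_0=0,\qquad R_j=\Lambda\sigma^{1-2^{j-1}}\quad(1\le j\le n).$$
For $1\le j<n$, these scales satisfy
$$R_j\le\sigma R_{j+1},\qquad \frac{R_j^2}{R_{j+1}}=p,\qquad \frac p{R_1}=\sigma,\qquad\frac p{R_n}=\sigma^K. \tag{6}$$

We begin with the upper bound. For a partition $\mathcal P$ of $\mathcal N$, let $A_{\mathcal P}$ be the orthogonal projection that replaces each position by the mean of its block. Define
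$$V(e)=\max_{\mathcal P}\Big\{\|A_{\mathcal P}e\|^2+R_{N-|\mathcal P|}^2\Big\}.$$
The finest and the coarsest partitions give the first inequality in
$$\max\{\|e\|^2,R_n^2\}\le V(e)\le\|e\|^2+R_n^2. \tag{7}$$

**Lemma III.6.** *Let $\sigma\le1/(4\sqrt N)$. Take either $g=\tanh$ and $\Lambda=2\sqrt N\ln(1/\sigma)$, or $g=\operatorname{sat}$ and $\Lambda=2\sqrt N$. In any dimension, under an input of margin $\varepsilon\in[0,1)$,*
$$\dot V\le12\sqrt N|\mathcal E|\,p-2\varepsilon\sqrt{\lambda_2(V-R_n^2)}\quad\text{almost everywhere.} \tag{8}$$

*Proof.* By Lemma II.1, it suffices to differentiate the term of a maximizing partition $\mathcal P$. If $\mathcal P$ has one block, this term is the constant $R_n^2$, and (8) holds. Otherwise let $m=N-|\mathcal P|<n$.

Comparison with the partition into singletons gives
$$\|e-A_{\mathcal P}e\|\le R_m. \tag{9}$$
Merging two blocks $S,S'$ with means $\bar e_S,\bar e_{S'}$ lowers $\|A_{\mathcal P}e\|^2$ by
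$$\frac{|S||S'|}{|S|+|S'|}|\bar e_S-\bar e_{S'}|^2\le\frac N4|\bar e_S-\bar e_{S'}|^2.$$
By maximality, this decrease is at least $R_{m+1}^2-R_m^2\ge R_{m+1}^2/4$. Thus any two block means are at least $R_{m+1}/\sqrt N$ apart.

Let $z=D^\top A_{\mathcal P}e$. It vanishes on edges inside blocks, and
$$\dot V=2\sum_k\langle z_k,f_k-\varphi(y_k)\rangle. \tag{10}$$
On an edge between blocks, (6) and (9) give
$$|z_k|\ge R_{m+1}/\sqrt N\ge\Lambda/\sqrt N,\qquad |y_k-z_k|\le2R_m\le|z_k|/2 .$$
The angle $\vartheta$ between $y_k$ and $z_k$ is therefore acute, with $\sin\vartheta\le2R_m/|z_k|$. So $1-\cos\vartheta\le\sin^2\vartheta\le4R_m^2/|z_k|^2$, and
$$
\begin{aligned}
\langle z_k,f_k-\varphi(y_k)\rangle
&\le|z_k|\big(1-\varepsilon-g(|y_k|)\cos\vartheta\big)\\
&\le-\varepsilon|z_k|+\frac{4R_m^2}{|z_k|}+|z_k|\big(1-g(|y_k|)\big).
\end{aligned}
$$
The middle term is at most $4\sqrt Np$ by (6). For $g=\operatorname{sat}$, the last term vanishes because $|y_k|\ge|z_k|/2\ge1$. For $g=\tanh$, it is at most
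$$2|z_k|\exp(-|z_k|)\le2\exp(-|z_k|/2)\le2\sigma\le2p.$$
Finally,
$$\sum_k|z_k|\ge\sqrt{\lambda_2}\,\|A_{\mathcal P}e\|\ge\sqrt{\lambda_2(V-R_n^2)}.$$
Substitution in (10) proves (8). ∎

We next construct a motion with the same scales. A long link is almost saturated, so the input cannot stretch it directly. However, the link at the previous scale shakes one of its ends sideways, and a sideways flow with a suitable phase converts this shaking into length. The shortest link is not fully saturated and drives the whole chain.

**Lemma III.7.** *Let $d\ge2$. Fix unit vectors $u_1,\dots,u_n$ in a plane, with consecutive ones not parallel. Take either any profile $g$ and $\Lambda=1/6$, or $g=\tanh$ and $\Lambda=\frac1{12}\ln(1/\sigma)$. There exist $\eta,\sigma_0\in(0,1)$ such that, whenever $\sigma\le\sigma_0$ and $0\le\varepsilon\le\eta^n\sigma^K$, some quasi-periodic input of margin $\varepsilon$ has a solution with*
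$$\|e(t)\|=\sqrt{n/N}\,R_n\,(2+\sin\nu_nt)\,(1+O(\sigma)),\qquad\nu_n=\eta^np/R_n^2. \tag{11}$$
*Here $\eta$, $\sigma_0$ and the implied constant depend only on $\mathcal G$ and the $u_j$.*

*Proof.* We prescribe $e(t)$ and verify that the flows it requires satisfy (3). All estimates are uniform in $t$. Their constants depend on $\mathcal G$ and the $u_j$, but not on $\eta,\sigma,\Lambda,\varepsilon$ or $g$.

*Step 1: coordinates.* Number the agents so that each agent $j+1$ has a neighbor $\pi(j)\le j$. The edges from $\pi(j)$ to $j+1$, labeled $j=1,\dots,n$, form a spanning tree. Let $D_T$ be its incidence matrix.

Let $\bar e_j$ be the mean of $e_1,\dots,e_j$. The Jacobi coordinates $q_j=e_{j+1}-\bar e_j$ parametrize the zero-sum states. For two such states,
$$\langle e,e'\rangle=\sum_{j=1}^n\mu_j\langle q_j,q_j'\rangle,\qquad\mu_j=\frac j{j+1}. \tag{12}$$
We have $y_1=q_1$. For $j\ge2$, the identity $\bar e_j=\bar e_{j-1}+q_{j-1}/j$ gives
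$$y_j=q_j+\alpha_jq_{j-1}+\text{a fixed linear combination of }q_1,\dots,q_{j-2}. \tag{13}$$
Here $\alpha_j=1/j$ if $\pi(j)<j$, and $\alpha_j=1/j-1$ if $\pi(j)=j$. In both cases $\alpha_j\ne0$.

Write these relations as $D_T^\top e=Mq$, with $M$ unit lower triangular. By (12), the equation $D_T\gamma=\dot e$ is equivalent to $M^\top\gamma=\operatorname{diag}(\mu_j)\dot q$.

On each edge outside the tree, choose $f_k=(1-\varepsilon)\varphi(y_k)$. This satisfies (3) and leaves a net flow of length at most $\varepsilon$. On the tree, choose $f_j=\varphi(y_j)+\gamma_j$, where $\gamma$ is the unique tree flow for which (2) holds with $\Omega=Df$. Since $M^\top$ is unit upper triangular,
$$\gamma_j=\mu_j\dot q_j+O\Big(\varepsilon+\sum_{l>j}|\dot q_l|\Big). \tag{14}$$

*Step 2: the motion.* Set
$$\nu_j=\eta^jp/R_j^2,\qquad\ell_j(t)=R_j(2+\sin\nu_jt),\qquad q_1=\ell_1u_1.$$
For $j\ge2$, let $v_j$ be a unit vector of the plane orthogonal to $u_j$. Put
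$$\rho_j=\alpha_j\langle u_{j-1},v_j\rangle R_{j-1},\qquad Q_j=\rho_j^2\nu_{j-1}.$$
Then $|\rho_j|\asymp R_{j-1}$ and $Q_j\asymp\eta^{j-1}p$. Writing $\psi=\nu_{j-1}t$, define
$$q_j=\Big(\ell_j-\frac{\rho_j^2}{4\ell_j}(\cos2\psi+\sin2\psi)\Big)u_j+\rho_j(\cos\psi-2)\,v_j. \tag{15}$$
For all $j$, we have $q_j=\ell_ju_j+O(R_{j-1})$. Together with (12), this proves (11).

For $j\ge2$, (13) and (15) give
$$
\begin{aligned}
\langle y_j,u_j\rangle&=\ell_j(1+O(\sigma)),\\
\langle y_j,v_j\rangle&=\rho_j(\cos\psi+\sin\psi+O(\sigma)),\\
\langle\dot q_j,u_j\rangle&=-\frac{Q_j}{2\ell_j}(\cos2\psi-\sin2\psi)+O(\eta^jp/R_j),\\
\langle\dot q_j,v_j\rangle&=-\rho_j\nu_{j-1}\sin\psi .
\end{aligned} \tag{16}
$$
Since $\frac12(\cos2\psi-\sin2\psi)+\sin\psi(\cos\psi+\sin\psi)=\frac12$, it follows that
$$\langle y_j,\dot q_j\rangle=Q_j\big(-\tfrac12+O(\sigma+\eta)\big). \tag{17}$$

Moreover, $|\dot q_1|\le\eta\sigma$, and $|\dot q_j|=O(\eta^{j-1}p/R_{j-1})$ for $j\ge2$. By hypothesis, $\varepsilon\le\eta^np/R_n\le\eta^jp/R_j$. Hence (14) becomes
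$$\gamma_j=\mu_j\dot q_j+O(\eta^jp/R_j),\qquad\text{and so}\qquad|\gamma_j|=O(\sigma),\qquad 1\le j\le n. \tag{18}$$

*Step 3: tree edges with $j\ge2$.* We have $|y_j|\asymp R_j$ for small $\sigma$. By (6), (17) and (18),
$$
\begin{aligned}
2\langle y_j,\gamma_j\rangle&=Q_j\big(-\mu_j+O(\sigma+\eta)\big),\\
|y_j||\gamma_j|^2&=O\big(\eta^{2j-2}p^2R_j/R_{j-1}^2\big)=O(\eta^{2j-2}p)=O(\eta Q_j),\\
\varepsilon|y_j|&=O(\eta^jp)=O(\eta Q_j).
\end{aligned}
$$
Therefore
$$
\begin{aligned}
|y_j|\big(|\hat y_j+\gamma_j|^2-(1-\varepsilon)^2\big)
&\le2\langle y_j,\gamma_j\rangle+|y_j|\big(|\gamma_j|^2+2\varepsilon\big)\\
&\le Q_j\big(-\mu_j+C(\sigma+\eta)\big).
\end{aligned}
$$
Fix $\eta$ and $\sigma_0$ so small that this is negative and that $|\gamma_j|\le1-\varepsilon$. The flow $f_j=g(|y_j|)\hat y_j+\gamma_j$ is a convex combination of $\hat y_j+\gamma_j$ and $\gamma_j$. Thus $|f_j|\le1-\varepsilon$.

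*Step 4: the first edge.* Here $|y_1|\le3\Lambda$. In the first case of the lemma, $g(|y_1|)\le1/2$. In the second, $g(|y_1|)\le1-\exp(-6\Lambda)=1-\sqrt\sigma$. Since $|\gamma_1|=O(\sigma)$ and $\varepsilon\le\sigma$, we obtain $|f_1|\le1-\varepsilon$ after decreasing $\sigma_0$ if necessary.

All flows are continuous periodic functions of the phases $\nu_jt$, so the input is quasi-periodic. ∎

The two lemmas give the main result.

**Theorem III.8.** *Let $d\ge2$ and let Assumptions III.1 and III.2 hold. For all sufficiently small $\varepsilon>0$, the following statements hold.*

*a. For $g=\tanh$,*
$$\Delta(\varepsilon)\asymp\varepsilon^{-(1-2^{2-N})}\ln(1/\varepsilon).$$
*One input makes $\liminf_{t\to\infty}\|e(t)\|$ of this order for every initial state.*

*b. For every profile $g$, we have $\Delta(\varepsilon)\ge c\,\varepsilon^{-(1-2^{2-N})}$. The profile $g=\operatorname{sat}$ attains this order.*

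*Proof.* For the upper bounds, use Lemma III.6 with $\sigma=\varepsilon^{1/K}$. Then $p=\varepsilon R_n$ by (6). By (8) and Lemma II.1, $V\le CR_n^2$ after a finite time. Now (7) gives $\Delta(\varepsilon)\le C\Lambda\varepsilon^{1/K-1}$.

For the lower bounds, fix suitable $u_j$ and use Lemma III.7 with $\sigma=(\varepsilon/\eta^n)^{1/K}$. By (11), the constructed solution satisfies $\|e(t)\|\ge c\Lambda\varepsilon^{1/K-1}$ at all times.

In both directions, $\Lambda\asymp\ln(1/\varepsilon)$ for part a and $\Lambda\asymp1$ for part b. The constructed solution is bounded, and $\ln\cosh|y|$ has a positive definite Hessian. So in part a it attracts all solutions, by Lemma II.2. ∎

On a star, the same order arises under a simple amplitude bound. There $\lambda_2=1$, so the threshold below is the value $\sqrt{\lambda_2}$ used in [1], with the input measured agent by agent.

**Corollary III.9.** *Let $\mathcal G$ be a star, $d\ge2$ and $g=\tanh$. Theorem III.8a remains true for the class of inputs with $\max_i|\omega_i(t)-\bar\omega(t)|\le1-\varepsilon$, where $\bar\omega$ is their mean.*

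*Proof.* The flow into a leaf $i$ is $\omega_i-\bar\omega$, so these inputs satisfy (3). This gives the upper bound.

For the lower bound, number the center first and choose the $u_j$ with $|\sum_ju_j|<1$. The vertices of a regular $n$-gon serve if $n\ge3$, and two vectors at angle $5\pi/6$ serve if $n=2$. The constructed input has mean zero. It equals $f_j$ at the leaves and $-\sum_jf_j$ at the center. By (16), (18) and $\Lambda\to\infty$, we have $f_j\to u_j$ uniformly in time as $\varepsilon\to0$. Hence the center also meets the bound for small $\varepsilon$. ∎

**Remark III.10.** On a tree with $g=\tanh$, the loss disappears if the input is constant or if the feedback may be centralized.

First, a constant input of margin $\varepsilon>0$ has the attracting equilibrium $y_k=\varphi^{-1}(f_k)$, with $|y_k|\le\operatorname{artanh}(1-\varepsilon)$. The input in Theorem III.8a differs from a constant only by a ripple whose amplitude tends to zero with $\varepsilon$, since $f_j\to u_j$.

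Second, write $e=D\xi$ and replace $\varphi(y_k)$ by the nonlocal feedback $\varphi(\xi_k)$, which respects the same link limits. Then $\dot\xi_k=f_k-\varphi(\xi_k)$. Hence $\limsup_{t\to\infty}|\xi_k|\le\operatorname{artanh}(1-\varepsilon)$ under every input of margin $\varepsilon$, in every dimension.

### C. Inputs with No Margin

Let $\Gamma(T)$ be the supremum of $\|e(T)\|$ over inputs of margin $0$, with $e(0)=0$. For $d=1$ and $g=\operatorname{sat}$, the function (5) with $b=1$ is nonincreasing. The agents then stay within distance $N-1$ of each other forever, which is a continuous-time counterpart of [8]. This fails in the plane.

**Theorem III.11.** *Let $d\ge2$ and $\theta=(2^{N-2}-1)/(2^{N-1}-1)$. As $T\to\infty$,*
$$\Gamma(T)\asymp T^\theta\quad\text{for }g=\operatorname{sat},\qquad\Gamma(T)\asymp T^\theta(\ln T)^{1-\theta}\quad\text{for }g=\tanh .$$
*In both cases, a single input of margin $0$ makes the error unbounded.*

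*Proof.* For each choice of $\Lambda$ above, $R_n^2/p=\Lambda\sigma^{1-2K}$ is continuous in $\sigma$ and tends to infinity as $\sigma\to0$. Both choices of $\sigma$ below are therefore possible for large $T$.

In Lemma III.6, choose $\sigma$ with $R_n^2/p=T$. Then (7) and (8) give $\|e(T)\|^2\le R_n^2+CpT=O(R_n^2)$.

In Lemma III.7, take $\varepsilon=0$ and choose $\sigma$ with $\nu_nT=\pi/2$. Let $e$ be the constructed solution, and let $\tilde e$ start from zero under the same input. Both profiles are nondecreasing, so $\varphi$ is the gradient of a convex function. Lemma II.2 and (11) yield
$$\|\tilde e(T)\|\ge\|e(T)\|-\|e(0)\|\ge cR_n.$$

In both arguments $T\asymp\Lambda\sigma^{1-2K}$, so
$$R_n=\Lambda\sigma^{1-K}\asymp T^\theta\Lambda^{1-\theta}.$$
Here $\Lambda\asymp1$ for $\operatorname{sat}$ and $\Lambda\asymp\ln T$ for $\tanh$.

For the last claim, concatenate these inputs with rapidly increasing horizons. By Lemma II.2, the error at the end of a stage is at least $cR_n$ minus the error at its start. This tends to infinity if the horizons grow fast enough. ∎

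### D. Numerical Example

For three agents, a rigid rotation already shows the effect and can be checked by hand. Take the path $1\Leftrightarrow2\Leftrightarrow3$ with $g=\tanh$ and $\varepsilon=10^{-6}$. Identify the plane with $\mathbb C$, let $\zeta(t)=\exp(2.25\cdot10^{-6}\,\mathrm it)$, and prescribe
$$x_1-x_2=-3\mathrm i\,\zeta,\qquad x_3-x_2=1000\,\zeta .$$
The required flow into an end agent $i$ is $\varphi(x_i-x_2)+\dot e_i$. For agents 1 and 3, respectively, this equals
$$\big(4.5\cdot10^{-6}-\mathrm i(\tanh3+7.5\cdot10^{-4})\big)\zeta,\qquad\big(\tanh1000-2.25\cdot10^{-6}+1.5\cdot10^{-3}\,\mathrm i\big)\zeta .$$
The first has modulus below $0.996$. The second has squared modulus below $1-2.24\cdot10^{-6}<(1-\varepsilon)^2$. So the input has margin $\varepsilon$, and by Lemma II.2 the distance $|x_3-x_2|$ tends to $1000$ from every initial state.

With the same margin, constant planar inputs and arbitrary scalar inputs give ultimate distances of at most $2\operatorname{artanh}(1-\varepsilon)<14.6$. The estimate (4) allows $\|e\|$ up to $5.57\cdot10^5$.

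## IV. CONCLUSIONS

We determined the order of the worst practical consensus error as time-varying inputs approach the capacity of saturated links. The inverse dependence on the margin given by the argument of [1] improves to a logarithm on a line. With Euclidean saturation in higher dimensions, the exact power is $1-2^{2-N}$ on every connected graph with $N\ge3$. Changing the profile within Assumption III.2 removes at most a logarithmic factor. At full capacity, the same construction gives the exact order of growth of the error.

The constants in the vector bounds depend on the graph and were not optimized. Whether a local coupling with memory, or one that does not act along the relative position, can lower the power remains open.

## REFERENCES

[1] A. Adibzadeh, M. Zamani, A. A. Suratgar, and M. B. Menhaj, "Distributed convex optimization in networks of agents with single-integrator dynamics," arXiv:1707.00037, 2017.

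[2] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226, 2025.

[3] T. C. Silva and M. A. Hsieh, "Local input-to-state stability for consensus in the presence of intermittent communication and input saturation," arXiv:2605.24132, 2026.

[4] F. Blanchini, S. Miani, and W. Ukovich, "Control of production-distribution systems with unknown inputs and system failures," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[5] D. Bauso, F. Blanchini, L. Giarré, and R. Pesenti, "The linear saturated decentralized strategy for constrained flow control is asymptotically optimal," *Automatica*, vol. 49, 2013.

[6] B. Awerbuch and T. Leighton, "Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks," in *Proc. ACM STOC*, 1994.

[7] S. Muthukrishnan and R. Rajaraman, "An adversarial model for distributed dynamic load balancing," in *Proc. ACM SPAA*, 1998.

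[8] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Comput.*, vol. 37, 2008.

[9] M. Andrews, K. Jung, and A. Stolyar, "Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads," in *Proc. ACM STOC*, 2007.

[10] G. M. Graf, "Asymptotic completeness for N-body short-range quantum systems: a new proof," *Comm. Math. Phys.*, vol. 132, 1990.

[11] J. Dereziński, "Asymptotic completeness of long-range N-body quantum systems," *Ann. of Math.*, vol. 138, 1993.

[12] R. M. Murray and S. S. Sastry, "Nonholonomic motion planning: steering using sinusoids," *IEEE Trans. Automat. Control*, vol. 38, 1993.

[13] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, 2000.
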